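\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{array,float,parskip}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\la{\langle}
\def\ra{\rangle}
\def\one{\mathbf{1}}
\def\ch{\operatorname{ch}}
\def\Seg{\mathcal{S}}
\def\D{\mathcal{D}}

\title{\bf Strongly Monotone Operators on Spaces without Strongly Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
{\bf Abstract.} We show that strongly monotone operators exist on strictly more Banach spaces than strongly quasiconvex functions do. First, for every $q>2$ we construct a separable Banach space $X_q$ that carries a continuous strongly monotone operator of linear growth. Yet no function on an open convex subset of $X_q$ is strongly quasiconvex, and no gradient satisfies the generalized quasimonotonicity condition of Lara, Marcavillaca, and Vuong with a positive modulus. Second, the gap is arbitrarily wide: the infimum of the power types of the uniformly convex renormings of $X_q$ is exactly $q$. Third, regularization by the operator solves Lipschitz stochastic convex programs in $X_q$ at the Hilbert space rate $N^{-1/2}$. Finally, the dual of $X_q$ has Markov type $p$ for every $p<2$. Hence, for each $1<p<2$, Markov type $p$ does not imply the existence of an equivalent $p$-uniformly smooth norm.\par}

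\section{Introduction and Preliminaries}
Convexity and monotonicity are closely tied. A differentiable function is strongly convex exactly when its gradient $T$ satisfies
\[
\la Tx-Ty,x-y\ra\ge\sigma\|x-y\|^2
\]
for some $\sigma>0$. For operators that are not gradients, this inequality is a standard hypothesis in the theory of variational inequalities \cite{facchinei03}.

Polyak's strong quasiconvexity \cite{polyak66} weakens strong convexity while keeping quadratic growth around a minimizer. Its study has recently moved to normed spaces \cite{nam24,long26,bao25,matos26}; the survey \cite{grad24} describes its uses in optimization.

Table~\ref{tab:conditions} lists the conditions that we compare. In it, $C$ is a nonempty open convex subset of a real Banach space $X$, the maps $f\colon C\to\R$ and $T\colon C\to X^*$ are arbitrary, and $\sigma,r>0$.

\begin{table}[H]
\centering
\small
\renewcommand{\arraystretch}{1.5}
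\begin{tabular}{@{}c >{\raggedright\arraybackslash}p{12cm}@{}}
\hline
Label & Condition (for all $x,y\in C$)\\
\hline
$(A_\sigma)$ & $f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\frac\sigma2\lambda(1-\lambda)\|x-y\|^2$ for $\lambda\in(0,1)$\\
$(M_r)$ & $f(\frac{x+y}2)\le\max\{f(x),f(y)\}-c\|x-y\|^r$, with a fixed $c>0$\\
$(C_\sigma)$ & $\la Tx,y-x\ra>-\frac\sigma2\|x-y\|^2\ \Rightarrow\ \la Ty,x-y\ra\le-\frac\sigma2\|x-y\|^2$\\
$(S_\sigma)$ & $\la Tx-Ty,x-y\ra\ge\sigma\|x-y\|^2$\\
\hline
\end{tabular}
\caption{Two conditions on functions and two conditions on operators.}
\label{tab:conditions}
\end{table}

Lara, Marcavillaca, and Vuong \cite{lara24} proposed $(C_\sigma)$, a weakening of $(S_\sigma)$, as the operator counterpart of strong quasiconvexity $(A_\sigma)$. Bao and Nam \cite{bao25} found a gap between the two: a smooth function on $\R$ whose derivative satisfies $(C_\sigma)$ need not be strongly quasiconvex. That gap concerns an individual function. It leaves open whether the two theories apply to the same spaces:
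\begin{quote}
\emph{If a Banach space carries an operator satisfying $(C_\sigma)$, or even $(S_\sigma)$, must it carry some strongly quasiconvex function?}
\end{quote}
The known results point toward a positive answer. For a strongly monotone gradient one takes its potential. For a strongly monotone Lipschitz operator, Borchard and Wachsmuth proved that the space is isomorphic to a Hilbert space \cite[Theorem~2.6]{borchard25}. On the side of functions, a uniformly convex function bounded above by $\|\cdot\|^2$ exists exactly when the space has an equivalent $2$-uniformly convex norm \cite{borwein09}. We show that the answer is nevertheless negative.

Our results are as follows.
\begin{enumerate}[(1)]
\item \emph{A gap between spaces.} For each $q\in(2,\infty)$ there are a separable Banach space $X_q$ and a homeomorphism $T\colon X_q\to X_q^*$ satisfying $(S_1)$ and $\|Tx\|\le K\|x\|$, such that no function on an open convex subset of $X_q$ satisfies $(M_r)$ with $r<q$ (Theorem~\ref{thm:main}). No regularity of the function is assumed. In particular, no function satisfies $(A_\sigma)$ and no gradient satisfies $(C_\sigma)$.
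\item \emph{Exact width of the gap.} The space $X_q$ has an equivalent $r$-uniformly convex norm for every $r>q$ (Proposition~\ref{prop:exponent}). Thus every finite critical exponent of convexity $q>2$ is compatible with strong monotonicity.
\item \emph{Stable regularization.} The operator $T$ can replace the missing strongly convex regularizer. It gives the rate $N^{-1/2}$ for stochastic convex optimization in $X_q$ (Corollary~\ref{cor:stable}), although online methods there cannot guarantee average regret $o(N^{-1/q})$ (Remark~\ref{rem:online}).
\item \emph{Markov type.} Naor, Peres, Schramm, and Sheffield proved that $p$-uniformly smooth spaces have Markov type $p$ \cite{npss06}. In the other direction, a recent preprint shows that nontrivial Markov type implies superreflexivity \cite{openai26}. Using $T$, we prove that $X_q^*$ has Markov type $p$ for all $1<p<2$ (Theorem~\ref{thm:markov}). The isomorphic converse of the theorem of \cite{npss06} therefore fails for every such $p$.
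\end{enumerate}

In short, on any Banach space,
\[
(A_\sigma)\text{ for }f\ \overset{\text{Prop.~\ref{prop:midpoint}}}{\Longrightarrow}\ (M_2)\text{ for }f\ \overset{\text{Prop.~\ref{prop:midpoint}}}{\Longleftarrow}\ (C_\sigma)\text{ for }\nabla f,
\]
whereas, for each fixed $r$,
\[
(S_1)\text{ for some }T\text{ on }X\ \overset{\text{Thm.~\ref{thm:main}}}{\nRightarrow}\ (M_r)\text{ for some }f\text{ on some }C\subseteq X .
\]
Section~2 recalls how dyadic trees obstruct uniform quasiconvexity. Section~3 constructs the space and the operator. Section~4 contains the two applications, and Section~5 concludes.

All spaces are real, and $\la\cdot,\cdot\ra$ is the pairing of $X^*$ with $X$. For a finite set $\Gamma$ we identify $\R^\Gamma$ with its dual through the standard inner product. The symbol $\nabla f$ denotes the G\^ateaux derivative. We write $a\lesssim b$ if $a\le cb$ with a constant $c$ depending only on the exponents that have been fixed.

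\begin{definition}
A function is \emph{strongly quasiconvex} if it satisfies $(A_\sigma)$ for some $\sigma>0$. An operator is \emph{strongly monotone} if it satisfies $(S_\sigma)$ for some $\sigma>0$. For $r\ge2$, a norm is \emph{$r$-uniformly convex} if there is $c>0$ such that $\|\frac{x+y}2\|\le1-c\|x-y\|^r$ whenever $\|x\|,\|y\|\le1$. For $1<p\le2$, a norm is \emph{$p$-uniformly smooth} if its dual norm is $\frac p{p-1}$-uniformly convex.
\end{definition}

\section{The classical obstruction to uniform quasiconvexity}
We begin by reducing the properties that we want to exclude to the midpoint condition.

\begin{proposition}\label{prop:midpoint}
Let $\sigma>0$ and $r\ge2$.
\begin{enumerate}[(a)]
\item If $f$ satisfies $(A_\sigma)$, then it satisfies $(M_2)$.
\item If $f$ is G\^ateaux differentiable and $\nabla f$ satisfies $(C_\sigma)$, then $f$ satisfies $(M_2)$.
\item The $r$th power of an equivalent $r$-uniformly convex norm satisfies $(M_r)$.
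\end{enumerate}
\end{proposition}

\begin{proof}
For (a), take $\lambda=\frac12$. For (b), let $x\ne y$, $z=\frac{x+y}2$, and $d=y-z$. After exchanging $x$ and $y$ if necessary, $\la\nabla f(z),d\ra\ge0$. For $0<t\le1$, condition $(C_\sigma)$ at $(z,z+td)$ gives $\la\nabla f(z+td),d\ra\ge\frac\sigma2t\|d\|^2$. Thus $t\mapsto f(z+td)-\frac\sigma4t^2\|d\|^2$ is nondecreasing on $[0,1]$, and $f(y)\ge f(z)+\frac\sigma{16}\|x-y\|^2$. For (c), by homogeneity we may assume that the larger of the new norms of $x$ and $y$ is $1$. It remains to use $t^r\le t$ on $[0,1]$.
\end{proof}

An \emph{$\varepsilon$-tree of height $m$} is a family $(x_u)$, indexed by the binary strings of length $|u|\le m$, such that
\[
x_u=\tfrac12(x_{u0}+x_{u1}),\qquad\|x_{u0}-x_{u1}\|\ge\varepsilon\qquad(|u|<m).
\]
The conflict between tall trees and uniform convexity goes back to James and Enflo; see \cite{enflo72}, and \cite{grelier21} for functions. The following version needs no boundedness or continuity.

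\begin{proposition}\label{prop:trees}
Suppose that a function on a nonempty open convex subset of a Banach space $X$ satisfies $(M_r)$. Then the numbers $m\varepsilon^r$, taken over all $\varepsilon$-trees of height $m$ in the unit ball of $X$, are bounded.
\end{proposition}

\begin{proof}
After a translation, the domain contains an open ball $U$ centered at $0$. The function $F(x):=\max\{f(x),f(-x)\}$ is even and satisfies $(M_r)$ on $U$, so $F\ge F(0)$. By Baire's theorem, for some $\alpha\in\R$ the closure of $\{x\in U:F(x)\le\alpha\}$ contains a closed ball, say with center $z$ and radius $s>0$.

Let $(x_u)$ be an $\varepsilon$-tree of height $m$ in the unit ball. For $|u|=m$ choose $y_u\in U$ with $F(y_u)\le\alpha$ and $\|y_u-z-sx_u\|\le s\varepsilon/4$. Define the remaining $y_u$ by averaging. The same distance bound then holds at every node, so $(y_u)$ is an $(s\varepsilon/2)$-tree in $U$. Applying $(M_r)$ level by level gives
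\[
F(0)\le F(y_\varnothing)\le\alpha-c\,m\,(s\varepsilon/2)^r .\qedhere
\]
\end{proof}

\section{A tree space and the monotonicity gap}
From now on we fix $q\in(2,\infty)$ and put
\[
\beta:=2/q\in(0,1),\qquad\kappa:=(1-2^{-\beta})^{1/2}.
\]

\subsection{The space}
Fix an integer $n\ge1$, and let $\Gamma$ be the tree of binary strings of length less than $2^n$. No constant below depends on $n$. Functions on $\Gamma$ are extended by zero to the strings of length $2^n$. If $v$ extends $u$, then $[u,v]$ is the set of nodes on the path from $u$ to $v$, and $[u,v):=[u,v]\setminus\{v\}$.

For $0\le j\le n$ let
\[
V_j:=\{u\in\Gamma:2^j\text{ divides }|u|\},
\]
and for $u\in V_j$ let
\[
\ch_j(u):=\{v:v\text{ extends }u,\ |v|=|u|+2^j\},\qquad\Seg_j(u):=\{[u,v):v\in\ch_j(u)\}.
\]
The members of $\Seg_j(u)$ are the \emph{$j$-segments with top $u$}. Each has $2^j$ nodes, and their union is the \emph{$j$-block} of $u$. The $j$-blocks partition $\Gamma$.

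Let $A_j$ be the span of the indicator functions of the $j$-segments. These indicators are linearly independent, because distinct $j$-segments have distinct last nodes. Set
\[
|a|_j^2:=\sum_{u\in V_j}\Bigl(\sum_{S\in\Seg_j(u)}|c_S|\Bigr)^2\qquad\text{for }a=\sum_Sc_S\one_S\in A_j,
\]
and let $A_j^+$ be the closed convex cone on which all $c_S\ge0$. Thus $A_0=\R^\Gamma$, and $|\cdot|_0$ is the Euclidean norm. For $f\in\R^\Gamma$ write $E_j(f):=\sum_{u\in V_j}f(u)^2$. For $f\in A_j^+$ and $u\in V_j$ we have $f(u)=\sum_{S\in\Seg_j(u)}c_S$, and hence
\begin{equation}\label{eq:cone}
|f|_j^2=E_j(f)\qquad(f\in A_j^+).
\end{equation}

\begin{definition}[The tree space]
Let $X^n$ be $\R^\Gamma$ with the norm
\begin{equation}\label{eq:norm}
\|x\|^2:=\min\Bigl\{\sum_{j=0}^n2^{\beta j}|a_j|_j^2:\ x=\sum_{j=0}^na_j,\ a_j\in A_j\Bigr\}.
\end{equation}
The space $X_q$ is the $\ell_2$-sum of the spaces $X^n$, $n\ge1$.
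\end{definition}

The space $X_q$ is separable and reflexive. With $h(S):=\sum_{v\in S}h(v)$, the norm dual to \eqref{eq:norm} is
\begin{equation}\label{eq:dual}
\|h\|_*^2=\sum_{j=0}^n2^{-\beta j}[h]_j^2,\qquad[h]_j^2:=\sum_{u\in V_j}\max_{S\in\Seg_j(u)}h(S)^2,
\end{equation}
since $[h]_j=\max\{\la h,a\ra:a\in A_j,\ |a|_j\le1\}$. The idea of measuring sums along segments comes from the James tree space \cite{james74}.

\begin{lemma}\label{lem:tall}
The unit ball of $X^n$ contains a $\kappa2^{-n/q}$-tree of height $2^n-1$.
\end{lemma}

\begin{proof}
For $|u|=2^n-1$ let $x_u:=2^{-n/q}\one_{[\varnothing,u]}$. The set $[\varnothing,u]$ is an $n$-segment, so $\|x_u\|\le1$. Define the other $x_u$ by averaging. Then $x_{u0}-x_{u1}$ takes the value $2^{-n/q}$ at the node $u0$. By \eqref{eq:dual}, every coordinate functional $e_v$ satisfies $\|e_v\|_*^2=\sum_j2^{-\beta j}\le\kappa^{-2}$. Hence $\|x_{u0}-x_{u1}\|\ge\kappa2^{-n/q}$.
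\end{proof}

\subsection{Controlling the norm by differences along paths}
A \emph{$j$-selection} is a map $s$ on $V_j$ with $su\in\ch_j(u)$ for every $u$. For $\delta\in\R^\Gamma$ put
\[
Q_j(\delta):=\min_s\sum_{u\in V_j}\delta(u)\bigl(\delta(u)-\delta(su)\bigr),
\]
where $s$ ranges over the $j$-selections. Every node of $V_j$ other than the root lies in exactly one set $\ch_j(u)$. For a minimizing selection $s_j$, the identity $2a(a-b)=(a-b)^2+a^2-b^2$ therefore gives
\begin{equation}\label{eq:squares}
\begin{gathered}
2Q_j(\delta)=\delta(\varnothing)^2+\sum_{u\in V_j}\rho_j(u)^2,\\
\text{where}\quad\rho_j(u):=\Bigl(\bigl(\delta(u)-\delta(s_ju)\bigr)^2+\sum_{v\in\ch_j(u)\setminus\{s_ju\}}\delta(v)^2\Bigr)^{1/2}.
\end{gathered}
\end{equation}
Thus $Q_j\ge0$. Selections are injective, so the Cauchy--Schwarz inequality gives $Q_j\le2E_j$.

The point of the next lemma is that the selections at different scales need not be compatible.

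\begin{lemma}[Decomposition]\label{lem:decomposition}
Let $\delta\in\R^\Gamma$ and $0\le k\le n$. Then $\delta=a_0+\dots+a_k$ with $a_j\in A_j$,
\[
|a_k|_k^2=E_k(\delta),\qquad|a_j|_j^2\le72\bigl(Q_j(\delta)+Q_{j+1}(\delta)\bigr)\quad(j<k).
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (telescoping).} With the minimizing selections $s_j$, let
\[
b_j:=\sum_{u\in V_j}\delta(u)\one_{[u,s_ju)} .
\]
Then $b_0=\delta$ and $|b_k|_k^2=E_k(\delta)$. Put $a_k:=b_k$ and $a_j:=b_j-b_{j+1}$ for $j<k$. Every $(j+1)$-segment is a union of two $j$-segments, so $a_j\in A_j$.

\emph{Step 2 (one block).} Fix $j<k$ and $u\in V_{j+1}$. Write $p:=s_ju$ and $v:=s_{j+1}u$, and let $w$ be the node of $\ch_j(u)$ that lies in $[u,v)$. The restriction of $a_j$ to the $(j+1)$-block of $u$ is $a'+a''$, where
\begin{align*}
a'&:=\bigl(\delta(p)-\delta(u)\bigr)\one_{[p,s_jp)}+\sum_{z\in\ch_j(u)\setminus\{p\}}\delta(z)\one_{[z,s_jz)},\\
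a''&:=\delta(u)\bigl(\one_{[u,s_jp)}-\one_{[u,v)}\bigr).
\end{align*}
We have $|a'|_j=\rho_j(u)$ and $|a''|_j\le2\sqrt2\,|\delta(u)|$. If $v=s_jp$, then $a''=0$. Otherwise there are two cases. If $v\ne s_jw$, then $|\delta(v)|\le\rho_j(w)$. If $v=s_jw$, then $w\ne p$, and so
\[
|\delta(v)|\le|\delta(v)-\delta(w)|+|\delta(w)|\le\rho_j(w)+\rho_j(u).
\]
In both cases $|\delta(u)|\le\rho_{j+1}(u)+\rho_j(u)+\rho_j(w)$. Since $1+2\sqrt6\le6$, we always have
\[
|a'+a''|_j^2\le36\bigl(\rho_{j+1}(u)^2+\rho_j(u)^2+\rho_j(w)^2\bigr).
\]

\emph{Step 3 (summation).} The quantity $|\cdot|_j^2$ is additive over the $(j+1)$-blocks. As $u$ runs through $V_{j+1}$, the nodes $u$ and $w$ are all distinct elements of $V_j$. The result now follows from \eqref{eq:squares}.
\end{proof}

For $0<\gamma<\beta$ define
\[
\D_k(\delta):=E_k(\delta)+\sum_{j<k}2^{-\gamma(k-j)}Q_j(\delta).
\]

\begin{lemma}\label{lem:gluing}
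There is a constant $c_1$, depending only on $\beta$ and $\gamma$, such that
\[
\Bigl\|\sum_{k=0}^n\delta_k\Bigr\|^2\le c_1\sum_{k=0}^n2^{\beta k}\D_k(\delta_k)\qquad\text{for all }\delta_0,\dots,\delta_n\in\R^\Gamma .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:decomposition} and $Q_k\le2E_k$, we can write $\delta_k=\sum_{j\le k}a_{j,k}$ with $a_{j,k}\in A_j$ and $|a_{j,k}|_j^2\le144\cdot2^{\gamma(k-j)}\D_k(\delta_k)$. For each $i\ge0$, definition \eqref{eq:norm} gives
\[
\Bigl\|\sum_{k\ge i}a_{k-i,k}\Bigr\|^2\le\sum_{k\ge i}2^{\beta(k-i)}|a_{k-i,k}|_{k-i}^2\le144\cdot2^{-(\beta-\gamma)i}\sum_k2^{\beta k}\D_k(\delta_k).
\]
Take square roots and sum over $i$.
\end{proof}

\subsection{The strongly monotone operator}
The building blocks of the operator are the maps $R_j\colon\R^\Gamma\to\R^\Gamma$ given by
\[
R_jf(u):=f(u)-\max_{v\in\ch_j(u)}f(v)\quad(u\in V_j),\qquad R_jf(u):=0\quad(u\notin V_j).
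\]
They control $Q_j$, and their sums along long segments telescope.

\begin{lemma}\label{lem:R}
Let $0\le j\le k\le n$.
\begin{enumerate}[(a)]
\item $\la R_jf-R_jg,f-g\ra\ge Q_j(f-g)$ for all $f,g\in\R^\Gamma$.
\item $|\la R_jf,g\ra|\le|f|_k|g|_k$ for all $f,g\in A_k^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m_jf(u):=\max_{v\in\ch_j(u)}f(v)$.

(a) Put $\delta:=f-g$. Given $u\in V_j$, let $v_f$ and $v_g$ maximize $f$ and $g$ on $\ch_j(u)$. Then
\[
\delta(v_g)\le m_jf(u)-m_jg(u)\le\delta(v_f).
\]
Let $su:=v_f$ if $\delta(u)\ge0$, and $su:=v_g$ otherwise. In either case,
\[
\delta(u)\bigl(R_jf(u)-R_jg(u)\bigr)\ge\delta(u)\bigl(\delta(u)-\delta(su)\bigr).
\]
Summing over $u$ proves (a).

(b) Let $u\in V_k$ and $S\in\Seg_k(u)$, and list the nodes of $S\cap V_j$ in order as $u=u_1,\dots,u_l$. The function $f$ is nonnegative and is nonincreasing along every $k$-segment. Hence
\[
0\le R_jf(u_i)\le f(u_i)-f(u_{i+1})\quad(i<l),\qquad-m_kf(u)\le R_jf(u_l)\le f(u_l).
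\]
Adding these inequalities gives $-m_kf(u)\le\la R_jf,\one_S\ra\le f(u)$. Multiplying by the coefficients of $g$ and summing, we obtain
\[
-\sum_{u\in V_k}m_kf(u)\,g(u)\le\la R_jf,g\ra\le\sum_{u\in V_k}f(u)g(u).
\]
Since $\sum_{u\in V_k}m_kf(u)^2\le E_k(f)$, the Cauchy--Schwarz inequality and \eqref{eq:cone} prove (b).
\end{proof}

\begin{theorem}[The monotonicity gap]\label{thm:main}
Let $2<q<\infty$.
\begin{enumerate}[(a)]
\item There are a constant $K=K(q)$ and a homeomorphism $T\colon X_q\to X_q^*$ such that
\begin{equation}\label{eq:main}
\la Tx-Ty,x-y\ra\ge\|x-y\|^2,\qquad\|Tx\|_*\le K\|x\|,\qquad T(\lambda x)=\lambda Tx
\end{equation}
for all $x,y\in X_q$ and $\lambda\in\R$.
\item If $0<r<q$, then no real function on a nonempty open convex subset of $X_q$ satisfies $(M_r)$. In particular, no such function is strongly quasiconvex, no such function has a G\^ateaux derivative satisfying $(C_\sigma)$ with $\sigma>0$, and $X_q$ has no equivalent $r$-uniformly convex norm with $r<q$.
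\end{enumerate}
\end{theorem}

\begin{proof}
For $r<q$ we have $(2^n-1)(\kappa2^{-n/q})^r\to\infty$. Thus (b) follows from Lemma~\ref{lem:tall} and Propositions~\ref{prop:trees} and~\ref{prop:midpoint}.

For (a) we construct the inverse of $T$ on $X^n$. We solve one variational inequality on each cone $A_k^+$ and add the solutions (Step~1), estimate the sum (Steps~2--3), and invert it (Step~4). Take $\gamma:=\beta/2$ and $\Lambda:=(1-2^{-\gamma})^{-1}$.

\emph{Step 1 (one variational inequality per scale).} For $0\le k\le n$ let
\[
G_kf:=f\one_{V_k}+\sum_{j<k}2^{-\gamma(k-j)}R_jf .
\]
This map is continuous and positively homogeneous. By Lemma~\ref{lem:R},
\begin{equation}\label{eq:G}
\la G_kf-G_kg,f-g\ra\ge\D_k(f-g),\qquad\la G_kf,g\ra\le\Lambda|f|_k|g|_k\qquad(f,g\in A_k^+).
\end{equation}
By Lemma~\ref{lem:gluing}, $G_k$ is strongly monotone on $A_k^+$. In finite dimensions, a variational inequality with a continuous strongly monotone map on a nonempty closed convex set has exactly one solution \cite[Theorem~2.3.3]{facchinei03}. So for each $h\in\R^\Gamma$ there is a unique $f=:B_kh\in A_k^+$ with
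\begin{equation}\label{eq:VI}
\la2^{\beta k}G_kf-h,\ g-f\ra\ge0\qquad\text{for all }g\in A_k^+ .
\end{equation}
Define
\[
Bh:=\sum_{k=0}^n\bigl(B_kh-B_k(-h)\bigr).
\]
By uniqueness, each $B_k$ is positively homogeneous, so $B(\lambda h)=\lambda Bh$ for all real $\lambda$. Also $B_0h$ is the positive part of $h$, so the term with $k=0$ equals $h$.

\emph{Step 2 (cocoercivity).} Given $h,h'\in\R^\Gamma$, put $\delta_k^\pm:=B_k(\pm h)-B_k(\pm h')$. Test \eqref{eq:VI} for $\pm h$ with the solution for $\pm h'$, and conversely. Adding the two inequalities and using \eqref{eq:G}, we get
\[
\pm\la h-h',\delta_k^\pm\ra\ge2^{\beta k}\D_k(\delta_k^\pm)\ge0 .
\]
Since $Bh-Bh'=\sum_k\delta_k^+-\sum_k\delta_k^-$, Lemma~\ref{lem:gluing} yields
\begin{equation}\label{eq:cocoercive}
\|Bh-Bh'\|^2\le2c_1\la h-h',Bh-Bh'\ra .
\end{equation}
In particular, $B$ is continuous. Keeping only the term $k=0$ gives $\la h-h',Bh-Bh'\ra\ge|h-h'|_0^2$. By the existence theorem quoted in Step~1, applied on all of $\R^\Gamma$, the map $B$ is a bijection. The last inequality shows that its inverse is continuous.

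\emph{Step 3 (a lower bound for $B$).} Let $f:=B_kh$. Testing \eqref{eq:VI} with $0$ and with $f+g$, and using \eqref{eq:G} and \eqref{eq:cone}, we find
\[
\la h,f\ra\ge2^{\beta k}|f|_k^2,\qquad\la h,g\ra\le2^{\beta k}\Lambda|f|_k|g|_k\quad(g\in A_k^+).
\]
For $u\in V_k$ let $S_u$ maximize $h(S)$ over $\Seg_k(u)$, and put $t_u:=\max\{h(S_u),0\}$. The element $g:=\sum_ut_u\one_{S_u}$ of $A_k^+$ satisfies $\la h,g\ra=|g|_k^2=\sum_ut_u^2$. Therefore
\[
\sum_{u\in V_k}t_u^2\le2^{2\beta k}\Lambda^2|f|_k^2\le2^{\beta k}\Lambda^2\la h,B_kh\ra .
\]
Adding the same estimate for $-h$ gives $2^{-\beta k}[h]_k^2\le\Lambda^2\la h,B_kh-B_k(-h)\ra$. Summing over $k$, we obtain $\|h\|_*^2\le\Lambda^2\la h,Bh\ra$, and hence
\begin{equation}\label{eq:coercive}
\|h\|_*\le\Lambda^2\|Bh\| .
\end{equation}

\emph{Step 4 (conclusion).} By \eqref{eq:cocoercive} and \eqref{eq:coercive}, the continuous bijection $T_n:=2c_1B^{-1}$ satisfies \eqref{eq:main} on $X^n$ with $K:=2c_1\Lambda^2$. For $x=(x_n)\in X_q$ set $Tx:=(T_nx_n)$. Summation over $n$ gives \eqref{eq:main} on $X_q$.

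A convergent sequence in $X_q$ has uniformly small tails. Its image under $T$ has the same property, because $\|T_nx_n\|_*\le K\|x_n\|$. As each $T_n$ is continuous, so is $T$. Each $T_n^{-1}$ is $1$-Lipschitz and fixes $0$, so $T$ is onto and $T^{-1}$ is $1$-Lipschitz.
\end{proof}

\begin{remark}[Why a nongradient operator helps]
The convex function $\frac12E_j$ also controls $Q_j$. However, its gradient at $f=\one_S$, where $S$ is a $k$-segment, has sum $2^{k-j}$ along $S$. The corresponding sum for $R_jf$ is $1$. The factor $2^{k-j}$ is too large to be absorbed by the weights $2^{-\gamma(k-j)}$, and Proposition~\ref{prop:trees} shows that no other choice of potential can succeed.
\end{remark}

\begin{remark}[Comparison with earlier results]
By \cite[Theorem~2.6]{borchard25}, an operator as in Theorem~\ref{thm:main} cannot be Lipschitz on any ball. The theorem shows that when Lipschitz continuity is relaxed to continuity and linear growth, no prescribed power of uniform convexity survives.

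The closest earlier examples are those of Pisier \cite{pisier75}, which show that Rademacher type and cotype do not determine the best renormings of a superreflexive space. Property \eqref{eq:main} implies cotype $2$. Indeed, if $z=\sum_i\varepsilon_ix_i$ has independent random signs, flipping one sign gives $\E\la Tz,\varepsilon_ix_i\ra\ge\|x_i\|^2$, and hence $\sum_i\|x_i\|^2\le K\,\E\|z\|^2$. Thus Theorem~\ref{thm:main} exhibits the same phenomenon under a stronger hypothesis.
\end{remark}

\subsection{The exact width of the gap}

\begin{proposition}\label{prop:exponent}
For every $r>q$, the space $X_q$ has an equivalent $r$-uniformly convex norm.
\end{proposition}

\begin{proof}
Put $\theta:=2/r<\beta$, and choose $\alpha>1$ and $\gamma$ with $\alpha\theta<\gamma<\beta$. On $X^n$ consider the quadratic forms
\[
H_k(f):=\sum_{j\le k}2^{-\alpha(k-j)}E_j(f).
\]
If $f\in A_k^+$, its values on each level of the $k$-block of $u$ are nonnegative and add up to $f(u)$. Hence $E_j(f)\le2^{k-j}|f|_k^2$, and $|f|_k^2\le H_k(f)\lesssim|f|_k^2$. Splitting the coefficients in \eqref{eq:norm} into positive and negative parts, we see that
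\[
\|x\|_\circ^2:=\min\Bigl\{\sum_{k,\pm}2^{\beta k}H_k(f_k^\pm):\ x=\sum_k(f_k^+-f_k^-),\ f_k^\pm\in A_k^+\Bigr\}
\]
defines a norm equivalent to $\|\cdot\|$, uniformly in $n$.

Let $(f_k^\pm)$ and $(g_k^\pm)$ be optimal for $x$ and $y$. Put $\delta_k^\pm:=f_k^\pm-g_k^\pm$ and
\[
\Delta(x,y):=2\|x\|_\circ^2+2\|y\|_\circ^2-\|x+y\|_\circ^2 .
\]
The parallelogram law for $H_k$ gives $\sum_{k,\pm}2^{\beta k}H_k(\delta_k^\pm)\le\Delta(x,y)$. Omitting the signs, we have two bounds for $j\le k$:
\begin{align*}
Q_j(\delta_k)&\le2E_j(\delta_k)\le2\cdot2^{\alpha(k-j)}H_k(\delta_k),\\
Q_j(\delta_k)&\le(|f_k|_k+|g_k|_k)^2\le2\bigl(H_k(f_k)+H_k(g_k)\bigr),
\end{align*}
the second by Lemma~\ref{lem:R}. The final bounds, with $j=k$, also hold for $E_k(\delta_k)$. Take their geometric mean with weights $\theta$ and $1-\theta$. Since $\alpha\theta<\gamma$, summation over $j$ gives
\[
\D_k(\delta_k)\lesssim H_k(\delta_k)^\theta\bigl(H_k(f_k)+H_k(g_k)\bigr)^{1-\theta}.
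\]
By Lemma~\ref{lem:gluing} and H\"older's inequality,
\[
\|x-y\|^2\lesssim\Delta(x,y)^\theta\bigl(\|x\|_\circ^2+\|y\|_\circ^2\bigr)^{1-\theta}.
\]
By H\"older's inequality again, this passes to $X_q$ with the $\ell_2$-sum of the norms $\|\cdot\|_\circ$. For $\|x\|_\circ,\|y\|_\circ\le1$ it gives $\|x-y\|^r\lesssim\Delta(x,y)\le8\bigl(1-\|\frac{x+y}2\|_\circ\bigr)$.
\end{proof}

\section{Two applications of the operator}

\subsection{Stable regularization without a convex regularizer}
Stability bounds in stochastic optimization are usually derived from a strongly convex regularizer \cite{bousquet02,shalev10}. The argument of those papers works equally well with $T$.

\begin{corollary}\label{cor:stable}
Let $C$ be a nonempty closed convex subset of the unit ball of $X_q$, and let $\lambda>0$. One can assign to every convex Lipschitz function $\varphi\colon C\to\R$ a point $x_\varphi\in C$ so that
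\begin{equation}\label{eq:stable}
\varphi(x_\varphi)\le\min_C\varphi+\lambda K,\qquad\|x_\varphi-x_\psi\|\le\lambda^{-1}\operatorname{Lip}(\varphi-\psi).
\end{equation}
Moreover, let $\varphi_1,\dots,\varphi_N$ be independent samples from a finitely supported distribution on the convex $1$-Lipschitz functions on $C$. Put $\bar\varphi:=\E\varphi_1$ and $\hat\varphi:=\frac1N\sum_i\varphi_i$, and take $\lambda=\sqrt{2/(KN)}$. Then
\[
\E\,\bar\varphi(x_{\hat\varphi})-\min_C\bar\varphi\le\sqrt{8K/N}.
\]
\end{corollary}

\begin{proof}
The space is reflexive, $C$ is bounded, and $T$ is monotone and continuous. By \cite[Chapter~II, Theorem~3.1]{ekeland76}, there is $x_\varphi\in C$ with
\[
\lambda\la Tx_\varphi,y-x_\varphi\ra+\varphi(y)-\varphi(x_\varphi)\ge0\qquad(y\in C).
\]
Since $\la Tx_\varphi,x_\varphi\ra\ge0$ and $\|Tx_\varphi\|_*\le K$, the first bound in \eqref{eq:stable} follows. Testing the inequalities for $\varphi$ and $\psi$ with each other's solutions gives
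\[
\lambda\|x_\varphi-x_\psi\|^2\le(\varphi-\psi)(x_\psi)-(\varphi-\psi)(x_\varphi),
\]
which proves the second bound.

Let $x^{(i)}$ be the point obtained when $\varphi_i$ is replaced in $\hat\varphi$ by an independent copy. Then $\|x^{(i)}-x_{\hat\varphi}\|\le2/(\lambda N)$, so
\[
\E\,\bar\varphi(x_{\hat\varphi})=\E\,\varphi_i(x^{(i)})\le\E\,\varphi_i(x_{\hat\varphi})+2/(\lambda N).
\]
Averaging over $i$ and using \eqref{eq:stable} bounds the left side by $\min_C\bar\varphi+\lambda K+2/(\lambda N)$.
\end{proof}

The bound does not depend on the size of the support, whose finiteness only avoids questions of measurability.

\begin{remark}[Online optimization is slower]\label{rem:online}
Online convex optimization is governed by martingale type \cite{srebro11}, and in $X_q$ its rate is worse. Let $N=2^n-1$, let $\varnothing=v_0,\dots,v_N$ be a uniformly random branch of $\Gamma$, and let $v_t'$ be the sibling of $v_t$. The linear losses $\frac\kappa2(e_{v_t'}-e_{v_t})$ have norm at most $1$, and every online strategy has expected loss $0$. The point $x_{v_N}$ of Lemma~\ref{lem:tall} has loss $-\frac\kappa2(N+1)^{-1/q}$ in every round. So the expected average regret on the unit ball is at least $\frac\kappa2(N+1)^{-1/q}$.
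\end{remark}

\subsection{Markov type without the matching smoothness}
Following Ball \cite{ball92}, a Banach space $Y$ has \emph{Markov type $p$} if there is a constant $c$ such that
\begin{equation}\label{eq:markov}
\E\|h(Z_N)-h(Z_0)\|^p\le cN\,\E\|h(Z_1)-h(Z_0)\|^p
\end{equation}
for every stationary reversible Markov chain $(Z_t)$ on a finite set, every $Y$-valued function $h$ on that set, and every $N\ge1$. It is convenient to allow more general increments.

\begin{definition}[Reversible walk]
A \emph{reversible walk} in $Y$ is a process $Z_0,(Z_1,d_1),(Z_2,d_2),\dots$, with $Z_t$ in a finite set and $d_t$ in a finite subset of $Y$, such that:
\begin{enumerate}[(i)]
\item the law of $(Z_t,d_t)$ given the past is a fixed function of $Z_{t-1}$;
\item $(Z_0,Z_1,d_1)$ and $(Z_1,Z_0,-d_1)$ have the same law.
\end{enumerate}
We write $D_{s,t}:=d_{s+1}+\dots+d_t$.
\end{definition}

Such a walk is stationary. Its law on a time interval is unchanged if time is reversed and the increments change sign.

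\begin{lemma}\label{lem:diffusive}
Every reversible walk in $X_q^*$ satisfies
\[
\E\|D_{0,2^L}\|_*^2\lesssim2^L(L+1)^3\,\E\|d_1\|_*^2\qquad(L=0,1,2,\dots).
\]
\end{lemma}

\begin{proof}
Both sides are additive over the $\ell_2$-sum, so we work in $(X^n)^*$. Let $L\ge1$, $N:=2^L$, and $\mathcal E:=\E\|d_1\|_*^2$. Let $P$ be the transition operator of $(Z_t)$, and put
\[
g_s(z):=\E[D_{0,s}\mid Z_0=z]=\sum_{t<s}P^tg_1(z).
\]
Inside an expectation, a function of the state with no argument is evaluated at $Z_0$.

The operator $T$ bounds the mean displacement $g_s$ (Step~1). This controls a functional from the time at which it becomes known (Step~2). Up to small errors, every segment in \eqref{eq:dual} becomes known at a single step, from which we run the walk forward and backward (Steps~3--4).

\emph{Step 1 (mean displacement).} Let $\phi$ be an $X^n$-valued function of the state with $\E\|\phi\|^2=1$, and let $f:=\sum_{t<s}P^t\phi$. Then $\E\|f\|^2\le s^2$ and $\E\|f-Pf\|^2=\E\|\phi-P^s\phi\|^2\le4$. By \eqref{eq:main} and reversibility,
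\[
\E\|f(Z_0)-f(Z_1)\|^2\le\E\la Tf(Z_0)-Tf(Z_1),f(Z_0)-f(Z_1)\ra=2\,\E\la Tf,f-Pf\ra\le4Ks .
\]
Using reversibility again,
\[
\E\la g_s,\phi\ra=\E\la g_1,f\ra=\tfrac12\E\la d_1,f(Z_0)-f(Z_1)\ra\le\sqrt{Ks\mathcal E}.
\]
Taking the supremum over $\phi$ gives
\begin{equation}\label{eq:mean}
\E\|g_s\|_*^2\le Ks\,\mathcal E .
\end{equation}

\emph{Step 2 (functionals known at time $\tau$).} Let $\chi$ be a seminorm on $\R^\Gamma$. For $1\le\tau\le N$ and $1\le i\le M$, let $\xi_{\tau,i}$ be a random linear functional, determined by the walk up to time $\tau$, with $|\xi_{\tau,i}|\le\chi$. We claim that
\begin{equation}\label{eq:known}
\begin{gathered}
\E\max_{\tau,i}\xi_{\tau,i}(D_{\tau,N})^2\lesssim L\log(2NM)\,W(\chi),\\
\text{where}\quad W(\chi):=N\,\E\chi(d_1)^2+\sum_{l=0}^L2^{L-l}\,\E\chi(g_{2^l})^2 .
\end{gathered}
\end{equation}
We use a dyadic decomposition in the manner of Peligrad and Utev \cite{peligrad05}. For a dyadic interval $I\subseteq[0,N]$ with integer endpoints, set
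\[
\Delta_I:=\begin{cases}d_{a+1}-g_1(Z_a),&I=[a,a+1],\\ g_s(Z_{a+s})-P^sg_s(Z_a),&I=[a,a+2s].\end{cases}
\]
In both cases $\Delta_I$ has mean zero given the walk up to time $a$. Since $g_{2s}=g_s+P^sg_s$, induction gives $D_{a,a+s}=g_s(Z_a)+\sum_{I\subseteq[a,a+s]}\Delta_I$ for every dyadic $[a,a+s]$. Consequently,
\[
D_{\tau,N}=\sum_{I\subseteq[\tau,N]}\Delta_I+\sum_Jg_{|J|}(Z_{\min J}),
\]
where $J$ runs over the maximal dyadic subintervals of $[\tau,N]$. There are at most $L+1$ of these. So, for every $\tau$, the squared $\chi$-seminorm of the second sum is at most $(L+1)\sum_I\chi(g_{|I|}(Z_{\min I}))^2$, with $I$ running over all dyadic intervals. The mean of this bound is at most $(L+1)W(\chi)$.

For the first sum, fix one of the $L+1$ possible lengths and take the intervals of that length from left to right. The vectors
\[
\bigl(\one_{\{\tau\le\min I\}}\,\xi_{\tau,i}(\Delta_I)\bigr)_{\tau,i}\in\R^{NM}
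\]
are martingale differences, with supremum norm at most $\chi(\Delta_I)$. Martingale differences $y_t$ in $\R^m$ satisfy $\E\|\sum_ty_t\|_\infty^2\lesssim\log(2m)\sum_t\E\|y_t\|_\infty^2$, by the $2$-smoothness of $\ell_{2+\log m}$; see \cite{pinelis94}. By Jensen's inequality, $\sum_I\E\chi(\Delta_I)^2\le4W(\chi)$. The Cauchy--Schwarz inequality over the $L+1$ lengths now proves \eqref{eq:known}.

\emph{Step 3 (few segments matter).} Let $b:=\lceil L/\beta\rceil$ and $M:=4^bN$. Fix $k$ and $u\in V_k$, and put $j=j(k):=\max\{k-b,0\}$. For the nodes $w\in V_j$ in the $k$-block of $u$, set
\[
\mu_w(h):=\max_{S\in\Seg_j(w)}|h(S)|,\qquad\eta_{k,u}(h):=\Bigl(\sum_w\mu_w(h)^2\Bigr)^{1/2}.
\]
Thus $\sum_{u\in V_k}\eta_{k,u}(h)^2=[h]_j^2$. Let $F_\tau$ consist of the $M$ such nodes with the largest values of $\mu_w(d_\tau)$. Ties are broken in a fixed order, and all nodes are taken if there are fewer than $M$. Then $\mu_w(d_\tau)\le M^{-1/2}\eta_{k,u}(d_\tau)$ for $w\notin F_\tau$. Write $D:=D_{0,N}$ and
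\[
\Xi_{k,u}:=\max_{1\le\tau\le N}\ \max_{w\in F_\tau}\ \max\bigl\{|D([u,w))|,\,|D([u,w])|\bigr\}.
\]

A segment $S\in\Seg_k(u)$ consists of at most $2^b$ consecutive $j$-segments. Let $S'$ be the last of them whose top $w$ lies in $\bigcup_\tau F_\tau$. The pieces after $S'$, or all the pieces if there is no such $S'$, contribute to $|D(S)|$ at most
\[
2^bM^{-1/2}\sum_\tau\eta_{k,u}(d_\tau)=N^{-1/2}\sum_\tau\eta_{k,u}(d_\tau).
\]
The pieces before $S'$ form $[u,w)$, and $|D(S')|\le\sum_\tau\eta_{k,u}(d_\tau)$. If $k<b$, then $S'=\{w\}$, and we instead include it in $[u,w]$. Hence
\begin{equation}\label{eq:candidates}
\max_{S\in\Seg_k(u)}|D(S)|\le\Xi_{k,u}+\theta_k\sum_{\tau=1}^N\eta_{k,u}(d_\tau),\qquad\theta_k:=\begin{cases}2,&k\ge b,\\N^{-1/2},&k<b.\end{cases}
\end{equation}
Since $2^{\beta b}\ge N$, the error terms satisfy
\begin{equation}\label{eq:errors}
\sum_{k,u}2^{-\beta k}\theta_k^2\,\E\Bigl(\sum_\tau\eta_{k,u}(d_\tau)\Bigr)^2\le N^2\sum_k2^{-\beta k}\theta_k^2\,\E[d_1]_{j(k)}^2\le(4+\kappa^{-2})N\mathcal E .
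\end{equation}

\emph{Step 4 (conclusion).} Let $\chi_{k,u}(h)$ be the maximum of $|h([u,w])|$ over all $w$ in the $k$-block of $u$. Each such $[u,w]$ is a disjoint union of $i$-segments with distinct $i\le k$. Therefore $(\sum_u\chi_{k,u}(h)^2)^{1/2}\le\sum_{i\le k}[h]_i$, and Young's convolution inequality gives
\[
\sum_{k,u}2^{-\beta k}\chi_{k,u}(h)^2\lesssim\|h\|_*^2 .
\]
Together with \eqref{eq:mean}, this yields $\sum_{k,u}2^{-\beta k}W(\chi_{k,u})\lesssim LN\mathcal E$.

For each $\tau$, the definition of $\Xi_{k,u}$ involves at most $2M$ functionals. They are determined by $d_\tau$ and dominated by $\chi_{k,u}$. Write $D=D_{0,\tau-1}+d_\tau+D_{\tau,N}$. Apply \eqref{eq:known} to the last term, and apply it to the reversed walk for the first term. For the middle term use $\max_\tau\chi_{k,u}(d_\tau)^2\le\sum_\tau\chi_{k,u}(d_\tau)^2$. Since $\log(NM)\lesssim L$, we obtain $\E\,\Xi_{k,u}^2\lesssim L^2W(\chi_{k,u})$. Now \eqref{eq:dual}, \eqref{eq:candidates}, and \eqref{eq:errors} give $\E\|D\|_*^2\lesssim L^3N\mathcal E$.
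\end{proof}

\begin{theorem}\label{thm:markov}
Let $2<q<\infty$. The space $X_q^*$ has Markov type $p$ for every $1<p<2$, but it has no equivalent $p$-uniformly smooth norm for $p>q/(q-1)$.
\end{theorem}

\begin{proof}
The second assertion follows from Theorem~\ref{thm:main}(b) by duality. For the first we combine Lemma~\ref{lem:diffusive} with a change of time.

\emph{Step 1 (subdividing the edges).} Let $(Z_t)$ be a stationary reversible chain with kernel $P$ on a finite set. Let $\nu$ be the law of the unordered pair $\{Z_0,Z_1\}$, and let $\Sigma$ be its support. Consider the chain $(\tilde Z_t)_{t\in\mathbb Z}$ that moves from a state $z$ to the pair $\{z,z'\}$ with probability $P(z,z')$, and from a pair to a uniformly chosen element of that pair. It has the law of $Z_0$ at even times and the law $\nu$ at odd times. By reversibility, given $\tilde Z_t$, its future and its reversed past follow the same transition rule.

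Orient each two-element pair in $\Sigma$, and let $\omega\colon\Sigma\to X_q^*$. To a step into or out of $e\in\Sigma$ assign the increment $\omega(e)/2$ if the step follows the orientation, $-\omega(e)/2$ if it goes against it, and $0$ if $e$ is a singleton. Let $U\omega$ be the sum of the increments between the times $0$ and $4N$. The map $U$ is linear.

\emph{Step 2 (increments of restricted support).} Suppose that $\|\omega\|_*\le\one_F$ for a nonempty set $F\subseteq\Sigma$. We claim that, for $1<p<2$,
\begin{equation}\label{eq:restricted}
\E\|U\omega\|_*^p\lesssim N\nu(F).
\end{equation}
Call $t$ a \emph{visit} if $\tilde Z_t\in F$, and let $\zeta_t$ be the sum of the two increments adjacent to it. For a visit $t$ put
\[
\Phi_t:=\sup_J\frac1{|J|}\Bigl\|\sum_{s\in J}\zeta_s\Bigr\|_*^p,
\]
where $J$ ranges over the finite sets of consecutive visits that contain $t$. The vector $U\omega$ is the sum of the $\zeta_t$ over the visits in $(0,4N)$. Hence $\|U\omega\|_*^p$ is at most the sum of the $\Phi_t$ over these visits.

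Condition on the event that a given odd time $t$ is a visit. The states at $t$ and at the later visits, with the sums of the increments between them, form a reversible walk with steps of norm at most $1$. Indeed, reversing an excursion between two visits preserves its probability and changes the sign of its sum. The same holds for the earlier visits, read backward. For each of these two walks, splitting $[0,s]$ into dyadic intervals and using Lemma~\ref{lem:diffusive} gives
\[
\E\max_{s\le2^l}\|D_{0,s}\|_*^2\le(l+1)\sum_{i=0}^l2^{l-i}\,\E\|D_{0,2^i}\|_*^2\lesssim2^l(l+1)^5 .
\]
If $t\in J$ and $2^{l-1}<|J|\le2^l$, then $\|\sum_{s\in J}\zeta_s\|_*$ is at most $1$ plus the sum of the two maxima $\max_{s\le2^l}\|D_{0,s}\|_*$. Since $p<2$,
\[
\E[\Phi_t\mid\tilde Z_t\in F]\lesssim\sum_{l\ge0}2^{-l}\bigl(2^l(l+1)^5\bigr)^{p/2}\lesssim1 .
\]
The expected number of visits in $(0,4N)$ is $2N\nu(F)$, so \eqref{eq:restricted} follows.

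\emph{Step 3 (interpolation).} Write a general $\omega$ as $\|\omega\|_*\,\omega_0$ with $\|\omega_0\|_*\le1$. By \eqref{eq:restricted}, the sublinear map $\phi\mapsto\|U(\phi\omega_0)\|_*$, acting on real functions on the measure space $(\Sigma,N\nu)$, satisfies an $L_p$ bound on indicator functions for every $p\in(1,2)$. By the Stein--Weiss form of the Marcinkiewicz theorem, such bounds at two exponents imply the $L_p$ bound on all functions at every exponent strictly between them \cite[Chapter~4, Section~5]{bennett88}. Thus
\[
\E\|U\omega\|_*^p\lesssim N\int\|\omega\|_*^p\,d\nu\qquad(1<p<2).
\]

Now let $\omega(e):=h(z')-h(z)$ when $e$ is oriented from $z$ to $z'$, and $\omega(e):=0$ for singletons. The integral above then equals $\E\|h(Z_1)-h(Z_0)\|_*^p$. At even times $\tilde Z$ has kernel $(I+P)/2$. So $U\omega$ has the law of $h(Z_{N'})-h(Z_0)$, where $N'$ is an independent binomial variable with parameters $2N$ and $\frac12$. Finally, the triangle inequality gives
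\[
\E\|h(Z_{N'})-h(Z_N)\|_*^p\le\E|N'-N|^p\;\E\|h(Z_1)-h(Z_0)\|_*^p ,
\]
and $\E|N'-N|^p\le N^{p/2}\le N$. This proves \eqref{eq:markov}.
\end{proof}

\section{Conclusion}
The gap between generalized monotonicity and strong quasiconvexity reaches the underlying spaces. The space $X_q$ carries a strongly monotone homeomorphism of linear growth, and hence an operator satisfying $(C_\sigma)$, but it carries no strongly quasiconvex function. Its critical exponent of convexity is the prescribed number $q$. Moreover, the operator recovers two conclusions that are normally drawn from a convex potential or a smooth norm: stable regularization at the Hilbert space rate, and Markov type $p$ of the dual for every $p<2$.

Two questions are not settled here. We do not know whether the logarithmic factor in Lemma~\ref{lem:diffusive} can be removed, which would give $X_q^*$ Markov type $2$. We also do not know what H\"older continuity of a strongly monotone operator implies about the convexity exponent. That case lies between Theorem~\ref{thm:main} and the Lipschitz case of \cite{borchard25}.

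\end{document}
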